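# The Exact Price of Depth: Sample Complexity of Smooth Function Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression fits trees built from a small vocabulary of smooth operators. For $K$ operators of arity $b$ and Lipschitz constant $L$, Kocabay, Akkuş and Yalçın bound the Rademacher complexity at depth $d$ by $(Kb\sqrt2L)^{d-1}$ times that of the leaves. We determine the best possible base, separately for each vocabulary, for trees with norm-bounded affine leaves and intermediate values in a fixed interval $(-B,B)$. The answer is a *tangent exponent* $\lambda\le\sqrt b\,L$, defined from first derivatives. For every $C^2$ vocabulary of arity at most three that contains addition, the dimension-free sample complexity at excess risk $\epsilon$ is $\lambda^{2d+o(d)}/\epsilon^2$. The lower bound holds for all learners. The upper bound follows from a Rademacher bound $C\lambda^d/\sqrt n$, with $C$ independent of depth, dimension and sample size. For $\{+,\times,\sin,\cos,\exp\}$ the bounds match up to constants: the sample complexity is $\Theta(4^d/\epsilon^2)$ when $B\le1$ and $\Theta((2B^2)^d/\epsilon^2)$ when $B\ge2$.

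## 1 Introduction

Symbolic regression looks for a formula that explains a dataset. Its user chooses a vocabulary of operators and a depth budget, and needs to know how much more data each extra level will cost.

Kocabay, Akkuş and Yalçın (2026) address this by applying Maurer's vector contraction inequality at every level. They obtain

$$\mathfrak R_S(\mathcal H^d)\le (Kb\sqrt2\,L)^{d-1}\,\mathfrak R_S(\mathcal H^1). \tag{1}$$

They abbreviate the resulting sample size as $L^{2d}/\epsilon^2$, absorbing the other exponential factors into the notation. These two expressions are far apart. For their operators with values in $(-1,1)$, the base in (1) is $20$, while $L=\sqrt2$.

We find the true base, which in this example is $2$. In general it is the rate at which a tree can amplify infinitesimal perturbations of its leaves, when different data points may use different paths through the tree. The lower bound turns this infinitesimal amplification into exact interpolation. The upper bound shows that, for smooth operators, all nonlinear effects together add only a constant factor.

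**Contributions.**

- We define the tangent exponent $\lambda$. For each vocabulary with addition and $\lambda>\sqrt b$, we construct $\lambda^{2d-o(d)}/\gamma^2$ points on which depth-$d$ trees realize every pattern of values $\pm\gamma$ (Theorem 4.4).
- We prove a matching Rademacher bound with no logarithmic factors (Theorem 4.7). It also replaces the base in (1) by $\sqrt b\,L$ for every smooth vocabulary with $L>1$. The vocabulary size then enters only through an additive $\sqrt{\log K}$ in the prefactor.
- We deduce the sample complexity (Corollary 4.8) and compute it up to constants for the operators considered by Kocabay et al. (Theorem 5.1).

**Dimension-free versus parametric bounds.** Like (1), our upper bound depends on the inputs only through the complexity of the leaves. We measure that complexity on worst-case samples. The lower bound uses high-dimensional inputs. In a fixed dimension, counting parameters can give a smaller bound.

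## 2 Related Work

**Generalization in symbolic regression.** The closest work is Kocabay et al. (2026), who give no lower bound. Nomura et al. (2026) bound the generalization gap by a term that counts tree structures plus a term that counts and covers scalar constants. With affine leaves, that approach depends explicitly on the dimension. Discarding expressions whose intermediate values are uncontrolled is established practice (Keijzer, 2003).

**Contraction inequalities.** One can improve (1) by contracting a whole tree with $N$ leaves in a single step. Maurer's inequality (2016) then costs $N$ times the Euclidean Lipschitz constant. The inequality of Foster and Rakhlin (2019) costs $\sqrt N$ times the $\ell_\infty$ Lipschitz constant, up to logarithms; see also Attias and Kontorovich (2021). For a tree of multiplications on $(-1,1)$, both give the base $2\sqrt2$, whereas our bound gives $2$.

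**Jacobian bounds for networks.** Wei and Ma (2019) use smoothness to replace layerwise Lipschitz constants by Jacobians, and our upper bound shares this idea. Their bounds are polynomials in the depth and the Jacobian norms, with logarithmic factors. An exact base requires a bound that is linear in the correct Jacobian norm. The lower bounds of Bartlett et al. (2017) and Golowich et al. (2018) show that a product of layer norms is necessary for networks. Ours can exceed the gradient norm of the composed map by the square root of the number of leaves.

**Borrowed tools.** The definition of $\lambda$ is modeled on the joint spectral radius (Rota and Strang, 1960). Lemma 4.5 is a variant of known entropy estimates (Rudelson and Vershynin, 2006; Srebro et al., 2010). We prove it with the minimax and median arguments of sample compression (Moran and Yehudayoff, 2016; Hanneke et al., 2019). The step from shattering to excess risk is Assouad's method (Tsybakov, 2009).

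## 3 Preliminaries

### 3.1 Trees with bounded ranges

Fix $B>0$ and $b\ge2$, and let $I=(-B,B)$.

**Assumption 3.1 (Smooth operators).** The vocabulary consists of $K$ functions in $C^2(\mathbb R^b)$. An operator of smaller arity ignores its remaining arguments. *Addition* is the operator $u\mapsto u_1+u_2$.

A *skeleton of height $k$* is a complete $b$-ary tree with $b^k$ leaves whose internal nodes are labeled by operators. It defines a function $T:\mathbb R^{b^k}\to\mathbb R$. Its *admissible domain* $D_T$ is the open set of inputs at which every node, including the leaves and the root, takes a value in $I$. We write $L$ for a common Euclidean Lipschitz constant of the operators on their admissible domains.

**Definition 3.2 (Hypothesis space).** Let $\mathcal F$ be a class of leaf functions on a set $\mathcal X$. The class $\mathcal H^d$ consists of all functions $T(f_1,\dots,f_{b^{d-1}})$ where $T$ has height $d-1$, each $f_j\in\mathcal F$, and $(f_j(x))_j\in D_T$ for every $x\in\mathcal X$.

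This makes explicit the envelope on ranges that local Lipschitz constants require. If the leaves take values in $I$ and the operators map $I^b$ into $I$, no tree is excluded.

### 3.2 Learning setup

In the *affine model*, $\mathcal X$ lies in the Euclidean unit ball of $\mathbb R^p$ and

$$\mathcal F=\{x\mapsto\theta^\top x+\theta_0:\ \|\theta\|_2\le1,\ |\theta_0|\le1\}.$$

Labels lie in $[-B,B]$, and the risk is $R(f)=\mathbb E(f(x)-y)^2$.

The *sample complexity* $n_d(\epsilon)$ is the least $n$ with the following property. For every $p$ and every finite $\mathcal X$, some learner achieves $R(\hat f)\le\inf_{f\in\mathcal H^d}R(f)+\epsilon$ with probability at least $0.9$, from $n$ i.i.d. examples of any distribution. The learner may output any function.

We say that $\mathcal H^d$ *shatters $\mathcal X$ at level $\gamma$* if it contains every function $\mathcal X\to\{-\gamma,\gamma\}$.

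### 3.3 Rademacher and Gaussian complexity

For a sample $S=(x_1,\dots,x_n)$, let $\mathfrak R_S(F)=\mathbb E\sup_{f\in F}\frac1n\sum_i\sigma_if(x_i)$, with independent uniform signs $\sigma_i$.

A *weight* is a finitely supported function $\alpha:\mathcal X\to\mathbb R$. We write $\|\alpha\|$ for its Euclidean norm, and products of functions are pointwise. With independent standard Gaussians $g_x$, put

$$w_\alpha(F)=\mathbb E\sup_{f\in F}\sum_x g_x\alpha(x)f(x),\qquad \Gamma(F)=\sup_{\|\alpha\|=1}w_\alpha(F).$$

The usual comparison of signs with Gaussians gives $\mathfrak R_S(F)\le\sqrt{\pi/2}\,\Gamma(F)/\sqrt n$. In the affine model, $\Gamma(\mathcal F)\le2$ and $\mathfrak R_S(\mathcal F)\le2/\sqrt n$.

We use two standard facts. They follow from the Sudakov–Fernique inequality and Gaussian concentration, respectively (Vershynin, 2018).

**Comparison.** Suppose that for every $x$ and all $u,u'$ in the range of the tuples below,
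$$\alpha(x)^2|\Phi_x(u)-\Phi_x(u')|^2\le\sum_{j=1}^b\alpha_j(x)^2|u_j-u_j'|^2.$$
Then any class of functions $x\mapsto\Phi_x(f_1(x),\dots,f_b(x))$ with $f_j\in F_j$ has $w_\alpha\le\sum_jw_{\alpha_j}(F_j)$.

**Union.** If $F$ is a union of at most $e^H$ classes $F_i$, and $\|\alpha f\|\le r$ for all $f\in F$, then $w_\alpha(F)\le\max_iw_\alpha(F_i)+r\sqrt{2H}$.

## 4 Main Theoretical Results

### 4.1 The tangent exponent

**Definition 4.1 (Tangent exponent).** Let

$$\Lambda_k=\max_T\ \sup_\nu\ \sum_{j=1}^{b^k}\|\partial_jT\|_{L_2(\nu)},\qquad \lambda=\lim_{k\to\infty}\Lambda_k^{1/k}.$$

Here $T$ ranges over skeletons of height $k$, and $\nu$ over finitely supported probability measures on $D_T$. An empty supremum is $0$, and $\Lambda_0=1$.

Equivalently, $\Lambda_k$ is the least constant such that

$$\sum_j\|\alpha\,\partial_jT(u)\|\le\Lambda_k\|\alpha\| \tag{2}$$

for every such $T$, every finite family of inputs $u(x)\in D_T$, and every weight $\alpha$. A point mass $\nu$ gives $\|\nabla T\|_1$. A general $\nu$ allows different leaves to be influential at different data points.

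**Proposition 4.2 (Basic properties).**

1. $\Lambda_{k+l}\le\Lambda_k\Lambda_l$. Hence $\lambda$ exists, $\lambda^k\le\Lambda_k$, and $\lambda\le\Lambda_1\le\sqrt b\,L$.
2. If the vocabulary contains addition, then $\lambda\ge2$ and $\Lambda_k\le\lambda^{k+2}$ for all $k$.

*Proof.* (1) Split a skeleton into a top part $T_0$ of height $k$ and subtrees $T_i$ of height $l$. By the chain rule, we may apply (2) to each $T_i$ with weight $\alpha\,\partial_iT_0$, and then to $T_0$. The remaining claims follow from Fekete's lemma and Cauchy–Schwarz.

(2) The all-addition skeleton gives $\Lambda_k\ge2^k$. It can also output any $o\in I$ admissibly, by setting every leaf to $2^{-k}o$.

Let $T,T'$ have heights $k,l$. Replace each input of $T$ by a copy of $(T'+O)+O'$, where $O$, $O'$ and any ignored children are all-addition skeletons. Given $u\in D_T$ and $u'\in D_{T'}$, feed $u'$ to every copy of $T'$. In the $j$th copy, let $O$ output $-T'(u')$ and let $O'$ output $u_j$.

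This input is admissible. The derivative in the $i$th leaf of the $j$th copy of $T'$ is $\partial_jT(u)\,\partial_iT'(u')$. Product measures on $(u,u')$ therefore give $\Lambda_{k+l+2}\ge\Lambda_k\Lambda_l$. Iterating gives $\Lambda_{r(k+2)-2}\ge\Lambda_k^r$, and we let $r\to\infty$. ∎

With addition, $\lambda$ is thus bracketed by $\Lambda_k^{1/(k+2)}$ and $\Lambda_k^{1/k}$ for each $k\ge1$. The condition $\lambda>\sqrt b$ used below is then automatic for $b\le3$.

### 4.2 A shattering construction

**Lemma 4.3 (Addition increases the norm budget).** In the affine model with addition, $\mathcal H^d\subset\mathcal H^{d+1}$. If $f\in\mathcal H^d$ and $2f$ takes values in $I$, then $2f\in\mathcal H^{d+1}$. Hence a linear function of norm at most $2^\ell$ with values in $I$ on $\mathcal X$ belongs to $\mathcal H^{\ell+1}$.

*Proof.* The zero function lies in every $\mathcal H^d$. Use $f+0$ and $f+f$. ∎

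**Theorem 4.4 (Lower bound for each vocabulary).** Consider the affine model. Suppose the vocabulary contains addition and $\lambda>\sqrt b$, and let $0<\beta<\lambda$. There is $d_0$ such that, for all $d\ge d_0$ and $\gamma\in(0,B)$, the class $\mathcal H^d$ shatters at level $\gamma$ some finite $\mathcal X$ with

$$|\mathcal X|\ge\beta^{2d}/\gamma^2.$$

*Proof.* We stack copies of a nearly extremal skeleton. Each data point carries an address that tells each layer where to operate. The required outputs are then pulled back to small perturbations of the leaves.

*Step 1: one block.* Choose $k$ so large that $Q=\lambda^k/4$ and $N=b^k$ satisfy $Q^2\ge3N$ and $Q>\beta^{k+2}$. Since $\Lambda_k\ge4Q$, there are a skeleton $T$ of height $k$ and a measure $\nu$ on points $u^1,\dots,u^M\in D_T$ such that $s_j=\|\partial_jT\|_{L_2(\nu)}$ satisfy $\sum_js_j\ge2Q$. Put

$$\omega_a=\sum_{j:\,s_j>0}\frac{\partial_jT(u^a)^2}{s_j},\qquad \pi_a=\frac{\nu_a\omega_a^2}{\sum_{a'}\nu_{a'}\omega_{a'}^2},\qquad z^a_j=\frac{\partial_jT(u^a)}{s_j\omega_a}.$$

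We discard indices $a$ with $\pi_a=0$, and set $z_j^a=0$ when $s_j=0$. Then $\langle\nabla T(u^a),z^a\rangle=1$. Since $\sum_a\nu_a\omega_a=\sum_js_j$, Jensen's inequality gives

$$\mathbb E_{a\sim\pi}(2z_j^a)^2\le\frac4{\sum_a\nu_a\omega_a^2}\le Q^{-2}\qquad\text{for every }j. \tag{3}$$

The set $D_T$ is open, and $t\mapsto T(u^a+tz^a)$ has derivative $1$ at $0$. So there is $\gamma_0\in(0,\min\{1,B\})$ such that, for every $a$ and every $|y|\le\gamma_0$, some $t$ satisfies

$$|t|\le2|y|,\qquad u^a+tz^a\in D_T,\qquad T(u^a+tz^a)=T(u^a)+y. \tag{4}$$

Fix an integer $\ell$ with $2^{-\ell}B\le\gamma_0$, and let $\gamma'=2^{-\ell}\gamma$.

*Step 2: addresses.* Let $r\ge2$. An *address* is a sequence $\mathbf a=(a_1,\dots,a_r)$. For a *path* $\mathbf j=(j_1,\dots,j_s)\in[N]^s$ with $0\le s\le r$, put

$$Z_{\mathbf j}(\mathbf a)=\prod_{t=1}^s2\,|z_{j_t}^{a_t}|.$$

Under $\pi^{\otimes r}$, (3) gives $\mathbb EZ_{\mathbf j}^2\le Q^{-2s}$. Call $\mathbf a$ *good* if $Z_{\mathbf j}(\mathbf a)\le1$ for all paths. By Markov's inequality, an address fails to be good with probability at most $\sum_{s\ge1}(N/Q^2)^s\le1/2$.

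Draw $m=\lceil Q^{2r}/\gamma'^2\rceil$ independent addresses $\mathbf a^1,\dots,\mathbf a^m$, each conditioned to be good. For a path of length $r$, let

$$Y_{\mathbf j}=\gamma'^2\sum_{i=1}^mZ_{\mathbf j}(\mathbf a^i)^2.$$

This is a sum of independent $[0,1]$-valued variables, with mean at most $2m\gamma'^2Q^{-2r}\le4$. Hence $\mathbb Ee^{Y_{\mathbf j}}\le e^{4(e-1)}\le e^7$. Summing over the $N^r$ paths, we can fix the addresses so that

$$Y_{\mathbf j}\le7+r\log N\qquad\text{for all }\mathbf j\in[N]^r. \tag{5}$$

Let $\mathcal X$ consist of the unit vectors

$$x_i=(r+1)^{-1/2}\,(e_i,e_{a_1^i},\dots,e_{a_r^i})\in\mathbb R^m\times(\mathbb R^M)^r.$$

*Step 3: the tree.* For $s\in[r]$ and $l\in[N]$, define offsets

$$U_{s,l}(x_i)=u_l^{a_s^i},\qquad U_{s,0}(x_i)=-T(u^{a_s^i}).$$

They take values in $I$ and are linear functions of norm at most $B\sqrt{(r+1)M}$.

Fix signs $\sigma_1,\dots,\sigma_m$. We define functions $y_{\mathbf j}$ on $\mathcal X$ satisfying

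$$|y_{\mathbf j}(x_i)|\le\gamma'Z_{\mathbf j}(\mathbf a^i)\le\gamma_0. \tag{6}$$

Start with $y_\emptyset(x_i)=\gamma'\sigma_i$. Suppose $y_{\mathbf j}$ is defined for a path of length $s<r$. For each $i$, apply (4) with $a=a^i_{s+1}$ and $y=y_{\mathbf j}(x_i)$, and set $y_{\mathbf jl}(x_i)=tz_l^a$. This preserves (6) and gives

$$y_{\mathbf j}=T\big(U_{s+1,1}+y_{\mathbf j1},\ \dots,\ U_{s+1,N}+y_{\mathbf jN}\big)+U_{s+1,0}.$$

The right side uses $k+2$ levels, and all its intermediate values lie in $I$.

By (5) and (6), each $y_{\mathbf j}$ with $\mathbf j\in[N]^r$ is a linear function of norm at most $\sqrt{(r+1)(7+r\log N)}$. Lemma 4.3 supplies these functions and the offsets at depth $O(\log r)$, and at every larger depth. After $\ell$ final doublings, the function $x_i\mapsto\gamma\sigma_i$ is computed at depth $r(k+2)+O(\log r)$. The implied constant does not depend on $\gamma$ or $\sigma$.

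Given a large $d$, we may therefore take $r=d/(k+2)-O(\log d)$. Since $Q>\beta^{k+2}$, we get $m\gamma^2\ge Q^{2r}\ge\beta^{2d}$ for all large $d$. ∎

**Interpretation.** On the sample $S=\mathcal X$ we have $\mathfrak R_S(\mathcal H^d)\ge\gamma\ge\frac12\beta^d\,\mathfrak R_S(\mathcal F)$. So no base below $\lambda$ can replace the one in (1), even with a constant prefactor.

### 4.3 A linearization lemma

In this subsection $B=1$ and $\mathcal X$ is finite. The constant $C$ depends only on $b$ and on a bound for the first and second derivatives of the operators on $[-1,1]^b$. The constant $C_\kappa$ may also depend on $\kappa$.

**Lemma 4.5 (Partitions with few large errors).** Let $F$ be a class of $[-1,1]$-valued functions, and let $G\ge\max\{1,\Gamma(F)\}$. For every probability measure $\mu$ and all $t,\eta\in(0,1/2]$, the class $F$ has a partition into at most

$$\exp\!\big(CG^2t^{-2}\log^2(1/(t\eta))\big)$$

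parts such that $\mu(|f-f'|>t)\le\eta$ whenever $f$ and $f'$ share a part.

The proof is in Appendix A.1.

Let $\mathcal T_k$ be the set of admissible trees of height $k$, each consisting of a skeleton and its leaf functions. As a class of functions it is $\mathcal H^{k+1}$. For a node $v$ of $f\in\mathcal T_k$, let $\partial_vf(x)$ be the derivative of the root value with respect to the value at $v$.

Given nonnegative *charges* $a_0,\dots,a_k$, define

$$W_f(\alpha)=\sum_{v}a_{\mathrm{height}(v)}\,\|\alpha\,\partial_vf\|,\qquad V_k=\sum_{l=0}^k\Lambda_{k-l}\,a_l.$$

The function $W_f$ is a seminorm that depends only on $|\alpha|$. By (2), $W_f(\alpha)\le V_k\|\alpha\|$. If $f=h(\mathbf f)$ has height $k+1$ and children $\mathbf f=(f_1,\dots,f_b)$, the chain rule gives

$$W_f(\alpha)=a_{k+1}\|\alpha\|+\sum_{j=1}^bW_{f_j}\big(\alpha\,\partial_jh(\mathbf f)\big). \tag{7}$$

We say that the charges *certify height $k$ at cost $H$* if, for every weight $\alpha$, the set $\mathcal T_k$ has a partition into at most $e^H$ cells such that

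$$w_\alpha(\mathcal C)\le W_f(\alpha)\qquad\text{for every cell }\mathcal C\text{ and every }f\in\mathcal C.$$

In that case Union gives

$$\Gamma(\mathcal T_k)\le V_k+\sqrt{2H}. \tag{8}$$

Any $a_0\ge\Gamma(\mathcal F)$ certifies height $0$ at cost $0$.

**Lemma 4.6 (One level of linearization).** Suppose $a_0,\dots,a_k$ certify height $k$ at cost $H$. Then each of the following choices certifies height $k+1$.

(a) Take $a_{k+1}=CV_k$, at cost $bH+\log K$.

(b) For any $\tau\in(0,1/2]$, $\kappa\ge1$ and $G\ge\max\{1,\Gamma(\mathcal T_k)\}$, take

$$a_{k+1}=C\sqrt\tau\,V_k+C_\kappa\tau^\kappa G,\qquad\text{at cost }\ bH+\log K+C_\kappa G^2\tau^{-4}.$$

The proof is in Appendix A.2. Part (a) is ordinary contraction. Part (b) records the children to accuracy $\tau$, so that within a cell the operator is almost linear.

### 4.4 A matching depth bound

**Theorem 4.7 (Depth bound for smooth operators).** Suppose $\Lambda_k\le C_0\beta^k$ for all $k\ge0$, where $\beta>\sqrt b$. Then for every leaf class $\mathcal F$, every depth $d$, and every sample $S$ of size $n$,

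$$\mathfrak R_S(\mathcal H^d)\le A\,\beta^{d-1}\,\frac{1+\Gamma(\mathcal F)+\sqrt{\log K}}{\sqrt n}.$$

The constant $A$ depends only on $b$, $B$, $\beta$, $C_0$ and a bound for the first and second derivatives of the operators on $[-B,B]^b$.

By Proposition 4.2, one may take $\beta=\sqrt b\,L$ whenever $L>1$. One may take $\beta=\lambda$ whenever the vocabulary contains addition and $\lambda>\sqrt b$.

*Proof.* The argument rests on a count. There are $b^j$ nodes at distance $j$ from the root, and recording one of them costs about $\beta^{-2j}$ times the square of the target bound. Since $\beta^2>b$, we can afford to linearize everything except a bounded number of levels near the root.

Replacing $h(u)$ by $h(Bu)/B$ and $\mathcal F$ by $\mathcal F/B$ leaves $\Lambda_k$ unchanged, so assume $B=1$. Restricting $\mathcal X$ to the sample only makes more trees admissible, so assume $\mathcal X$ is finite. Put $G_0=1+\Gamma(\mathcal F)+\sqrt{\log K}$. It suffices to prove, by induction on $k$, that

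$$\Gamma(\mathcal T_k)\le A\beta^kG_0. \tag{9}$$

*Constants.* Take $C$ and $C_\kappa$ from Lemma 4.6. Choose $q\in(0,1)$ with $\zeta=b/(\beta^2q^4)<1$, and put

$$Q=1+CC_0,\qquad \Pi=\prod_{j\ge0}(1+CC_0q^{j/2})<\infty.$$

Choose $\kappa\ge1$ with $Qq^\kappa\le1/2$. Then choose an integer $J$ such that $q^J\le1/2$ and

$$C_0\Pi C_\kappa2^{1-J}+\sqrt{\frac{2(C_\kappa+1)\zeta^J}{1-\zeta}}\le\frac12. \tag{10}$$

Finally, let $A=2\big(C_0\Pi Q^J+\sqrt{2b^J}\big)$. None of these constants depends on $k$.

*Induction.* The case $k=0$ is immediate. Assume (9) at all heights below $k$, and set $a_0=G_0$. For $l=1,\dots,k$, pass from height $l-1$ to height $l$ as follows, writing $j=k-l$. If $j\ge J$, use Lemma 4.6(b) with $\tau=q^j$ and $G=A\beta^lG_0$. If $j<J$, use Lemma 4.6(a).

Let $s_l=\sum_{i\le l}a_i\beta^{-i}$, so that $V_l\le C_0\beta^ls_l$. The two kinds of step give, respectively,

$$s_l\le(1+CC_0q^{j/2})\,s_{l-1}+C_\kappa q^{\kappa j}AG_0\qquad\text{and}\qquad s_l\le Qs_{l-1}.$$

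There are at most $J$ steps of the second kind, and $Q^J\sum_{j\ge J}q^{\kappa j}\le2^{1-J}$. Therefore

$$V_k\le C_0\Pi\,\beta^kG_0\,\big(Q^J+C_\kappa2^{1-J}A\big).$$

A cost incurred at height $l$ is multiplied by $b^j$ on the way to the root. Since $\log K\le G_0^2$, the final cost satisfies

$$H\le b^JG_0^2+\sum_{j\ge J}b^j(C_\kappa+1)A^2\beta^{2(k-j)}G_0^2\,q^{-4j}=b^JG_0^2+\frac{(C_\kappa+1)\zeta^J}{1-\zeta}A^2\beta^{2k}G_0^2.$$

Now (8) and (10) give

$$\Gamma(\mathcal T_k)\le\beta^kG_0\Big(C_0\Pi Q^J+\sqrt{2b^J}+\frac A2\Big)=A\beta^kG_0.\qquad∎$$

### 4.5 From depth bounds to sample sizes

**Corollary 4.8 (Exact base of the sample complexity).** Suppose the vocabulary contains addition and $\lambda>\sqrt b$, which is automatic when $b\le3$. There is a constant $C'$ such that, for every $0<\beta<\lambda$, all $d\ge d_0(\beta)$ and all $0<\epsilon\le B^2/32$,

$$\frac{B^2}{512}\cdot\frac{\beta^{2d}}{\epsilon^2}\ \le\ n_d(\epsilon)\ \le\ C'\,\frac{\lambda^{2d}}{\epsilon^2}.$$

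The lower bound holds even when the regression function belongs to $\mathcal H^d$.

*Proof.* The loss is $4B$-Lipschitz and bounded by $4B^2$. By the standard uniform convergence bound (Mohri et al., 2018), with probability $0.9$ all empirical and true risks differ by at most

$$8B\sup_S\mathfrak R_S(\mathcal H^d)+4B^2\sqrt{\log(20)/(2n)}.$$

Theorem 4.7 with $\beta=\lambda$ then gives the upper bound for any $\epsilon/2$-approximate empirical risk minimizer.

For the lower bound, let $\gamma=\sqrt{8\epsilon}\le B/2$, and suppose $x_1,\dots,x_m$ are shattered at level $\gamma$. For $\sigma\in\{\pm1\}^m$, draw $x$ uniformly from these points. At $x_i$, draw $y\in\{\pm B\}$ with mean $\gamma\sigma_i$. The regression function lies in $\mathcal H^d$. The excess risk of $\hat f$ is therefore at least $\gamma^2Z$, where $Z$ is the fraction of indices with $\sigma_i\hat f(x_i)\le0$.

Flipping one sign changes the law of $n$ examples by KL divergence

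$$\frac nm\cdot\frac\gamma B\log\frac{B+\gamma}{B-\gamma}\le\frac{4n\gamma^2}{mB^2}.$$

If $n\le mB^2/(8\gamma^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. For uniform $\sigma$ this gives $\mathbb EZ\ge1/4$, and hence $\mathbb P(Z>1/8)\ge1/7$. So for some $\sigma$, the learner fails with probability greater than $0.1$. We conclude that

$$n_d(\epsilon)\ge\frac{mB^2}{8\gamma^2}=\frac{B^2}{512}\cdot\frac{m\gamma^2}{\epsilon^2}. \tag{11}$$

Apply Theorem 4.4. ∎

## 5 The Standard Vocabulary

### 5.1 Setup

Take $b=2$ and the operators $\{+,\times,\sin,\cos,\exp\}$, with affine leaves. For $B\ge1$, the best Lipschitz constant on admissible inputs is $L=\sqrt{B^2+1}$, and it comes from multiplication. Constants in this section may depend on $B$.

### 5.2 Results

**Theorem 5.1 (Matching bounds up to constants).** For all sufficiently large $d$ and all $0<\epsilon\le B^2/32$:

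1. If $B\le1$, then $\lambda=2$ and $n_d(\epsilon)=\Theta(4^d/\epsilon^2)$.
2. If $B\ge2$, then $\lambda=\sqrt2\,B$ and $n_d(\epsilon)=\Theta((2B^2)^d/\epsilon^2)$.

Moreover, if $B\ge4$, every admissible tree of depth $d$ has $\|\nabla_xf(x)\|_2\le\frac32B^{d-1}$ at every $x\in\mathcal X$.

*Proof.* Once $\lambda$ is known, the upper bounds follow from Corollary 4.8. For the lower bounds, (11) shows that it suffices to shatter $\Omega(\lambda^{2d}/\gamma^2)$ points at each level $\gamma\in(0,B)$.

*The case $B\le1$.* On admissible inputs, every partial derivative of every operator has absolute value at most $1$. Thus $2\le\lambda\le\Lambda_1\le2$. By Lemma 4.3, $\lfloor4^{d-1}/\gamma^2\rfloor$ orthonormal vectors are shattered at level $\gamma$.

*Derivative bounds for $B\ge2$.* Let $s\in\{1,2\}$ be such that $Q=B^s\ge4$. Put $c=1/(Q(Q-2))$ and $\phi(y)=1+c|y|^s$, so that $1\le\phi\le3/2$ on $I$. We claim that on admissible inputs,

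$$\sum_j|\partial_jh(u)|^s\phi(u_j)\le Q\,\phi(h(u)). \tag{12}$$

For addition, sine and cosine, the left side is at most $3$. For the exponential, put $Y=e^{su_1}\le Q$. The left side is then $Y(1+c|u_1|^s)\le Q+cQY$. For multiplication, put $X=|u_1|^s$ and $Y=|u_2|^s$. Since $(Q-X)(Q-Y)\ge0$, the left side is

$$X+Y+2cXY\le Q+(1/Q+2c)XY=Q(1+cXY).$$

This proves (12). By induction on the height $k$,

$$\|\nabla T\|_s^s\le Q^k\phi(T)\le\tfrac32B^{sk}\qquad\text{on }D_T.$$

For $s=1$, this gives the stated gradient bound, since every leaf has slope at most $1$. For $s=2$, Cauchy–Schwarz over the $2^k$ leaves gives $\lambda\le\sqrt2B$.

*The construction for $B\ge2$.* Let $T$ be the all-multiplication skeleton of height $k\ge1$, and let $B'=2^{-1/k}B\in[1,B)$. For leaves $j$ and $a$, let $t(j,a)$ be the height of their lowest common ancestor. Put $\varphi_0=\varphi_{k+1}=0$, and $\varphi_t=(B')^{2^{1-t}}$ for $1\le t\le k$.

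Data points are indexed by pairs $(a,i)$, where $a$ is a leaf and $1\le i\le m=\lceil(B')^{2k}/\gamma^2\rceil$. Given signs $\sigma_{a,i}$, feed leaf $j$ the function

$$u_j(a,i)=\varphi_{t(j,a)}+\mathbf 1[j=a]\,\sigma_{a,i}\,\gamma\,(B')^{-k}.$$

A subtree not containing $a$ has value in $[1,B']$. Each of the $k$ siblings along the path from $a$ to the root has value exactly $B'$. The input is therefore admissible, and the root outputs $\sigma_{a,i}\gamma$.

At this input $\partial_aT=(B')^k=B^k/2$. Taking $\nu$ uniform over the pairs $(a,i)$ gives $\Lambda_k\ge2^{k/2}B^k/2$, so $\lambda\ge\sqrt2B$.

It remains to realize the $u_j$ as linear functions. Let $\delta_t=\varphi_t-\varphi_{t+1}$ for $0\le t\le k$, and write $a^{(t)}$ for the ancestor of $a$ at height $t$. Then

$$\varphi_{t(j,a)}=\sum_{t=0}^k\delta_t\,\mathbf 1[j^{(t)}=a^{(t)}],\qquad\sum_t|\delta_t|=2B'.$$

Take orthonormal vectors indexed by the pairs $(a,i)$ and by the nodes of $T$, and define the unit vectors

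$$x_{a,i}=(1+2B')^{-1/2}\Big(e_{a,i}+\sum_t\sqrt{|\delta_t|}\,e_{a^{(t)}}\Big).$$

Then $u_j(a,i)=\theta_j^\top x_{a,i}$, where

$$\theta_j=(1+2B')^{1/2}\Big(\gamma(B')^{-k}\sum_i\sigma_{j,i}\,e_{j,i}+\sum_t\operatorname{sgn}(\delta_t)\sqrt{|\delta_t|}\,e_{j^{(t)}}\Big).$$

We have $\|\theta_j\|^2\le(1+2B)(1+B^2+2B)\le(1+B)^4$. By Lemma 4.3, the whole tree has depth $d=k+\lceil2\log_2(1+B)\rceil+1$. It shatters $2^km\ge(2B^2)^k/(4\gamma^2)$ points, as required. ∎

**Table 1.** Growth factors per level, on the scale of Rademacher complexity, with $K=5$ and $b=2$.

| $B$ | Base in (1) | $\sqrt b\,L$ | True base $\lambda$ | $L$ |
|---|---|---|---|---|
| 1 | 20.0 | 2.00 | **2.00** | 1.41 |
| 2 | 31.6 | 3.16 | **2.83** | 2.24 |
| 4 | 58.3 | 5.83 | **5.66** | 4.12 |

**Reading Table 1.** In these examples the base in (1) can be lowered by a factor of about ten, but not all the way to $L$. The abbreviation $L^{2d}/\epsilon^2$ therefore cannot be made valid with a depth-independent constant. The first row also shows that the general base $\sqrt b\,L$ is sharp for binary trees.

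**Stability versus size.** For $B\le1$, the sample complexity has the order of the largest squared gradient of the composed map, divided by $\epsilon^2$. For $B\ge4$, it exceeds that quantity by a factor of order at least $2^d$, the order of the number of leaves. Multiplication can route each data point to its own leaf while amplifying that leaf at the full rate.

**Limitations.** For a general vocabulary, our bounds differ by a factor $e^{o(d)}$. We do not determine the optimal base when addition is absent or when $\lambda\le\sqrt b$. For the standard vocabulary with $1<B<2$, Corollary 4.8 applies, but we give no closed form for $\lambda$. The upper bound uses both smoothness and a depth-independent range, and we have not optimized its constant.

## 6 Conclusion

For smooth binary vocabularies with addition and bounded intermediate values, the dimension-free sample complexity grows by a factor $\lambda^2$ per level. This rate is determined by first derivatives. Empirical risk minimization attains it, and no learner can improve it. It remains open whether the lower bound holds with a constant factor for every such vocabulary, as it does in Theorem 5.1.

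## Appendix A: Additional Proof Details

### A.1 Proof of Lemma 4.5

Call $f$ and $f'$ *far* if $\mu(|f-f'|>t/2)>\eta/2$. It suffices to bound the size $M\ge2$ of any finite pairwise far family. A maximal such family then gives the partition, by assigning each function to a member from which it is not far.

*Passing to a sample.* Put $v=\lceil(100G/t)^2\rceil$ and $m=v+\lceil32\eta^{-1}\log M\rceil$. Draw $x_1,\dots,x_m$ independently from $\mu$. For a far pair, count the positions at which the two functions differ by more than $t/2$. By Chernoff's bound, this count is at most $\eta m/4$ with probability at most $e^{-\eta m/16}\le M^{-2}$. Fix a sample on which the count exceeds $\eta m/4$ for every pair in the family.

*A small pool.* Divide $[-1,1]$ into at most $65/t$ intervals of length at most $t/32$. For each set of at most $v$ positions, and each pattern of intervals that $F$ realizes there, choose one function realizing it. These functions form a pool $\mathcal P\subset F$ with

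$$|\mathcal P|\le\big(65em/(vt)\big)^v.$$

Fix $f\in F$ and a distribution $q$ on the $m$ positions, and draw $v$ positions from $q$. Symmetrization and scalar contraction give

$$\mathbb E\sup_{f'\in F}\Big(\mathbb E_q|f-f'|-\widehat{\mathbb E}|f-f'|\Big)\le\frac{2\sqrt{\pi/2}\,G}{\sqrt v}\le\frac t{32},$$

where $\widehat{\mathbb E}$ averages over the drawn positions. Fix a draw on which the supremum is at most $t/32$. The pool member $c$ with the same pattern as $f$ on this draw satisfies $\mathbb E_q|f-c|\le t/16$.

*Medians.* Since $q$ was arbitrary, the minimax theorem gives a distribution on $\mathcal P$ with $\mathbb E_c|f(x_i)-c(x_i)|\le t/16$ for every $i$. At each position, a random $c$ errs by more than $t/4$ with probability at most $1/4$.

Let $r$ be the least odd integer with $r\ge8\log(8/\eta)$. By Hoeffding's inequality, the median of $r$ independent draws errs by more than $t/4$ with probability at most $\eta/8$. Hence some element of $\mathcal P^r$ has a pointwise median within $t/4$ of $f$ at all but $\eta m/8$ positions.

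Distinct members of the far family must receive distinct elements of $\mathcal P^r$. Thus $z=(\log M)/v$ satisfies

$$z\le r\log\frac{65e\,(2+32z/\eta)}t.$$

Using $r\log(1+z)\le z/2+r\log(2r)$, we obtain $z\le C\log^2(1/(t\eta))$. This is the claimed bound. ∎

### A.2 Proof of Lemma 4.6

By homogeneity, assume $\|\alpha\|=1$, and let $\mu=\alpha^2$. First split $\mathcal T_{k+1}$ according to the root operator $h$, at cost $\log K$. Identify the trees with root $h$ with their tuples of children, which form a set $\mathcal A\subset\mathcal T_k^b$.

**Part (a).** Split $\mathcal A$ according to the cells $\mathcal C_1,\dots,\mathcal C_b$ that contain the children, in the partition for the weight $\alpha$. This costs $bH$. By Comparison, each resulting cell has

$$w_\alpha\le C\sum_jw_\alpha(\mathcal C_j)\le CbV_k.$$

Since $W_f(\alpha)\ge a_{k+1}$, this proves (a) after renaming the constant.

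**Part (b).** For $s\ge0$, put $t_s=2^{-s}\tau$ and $\eta_s=16^{-s}\tau^{2\kappa+4}$. Apply Lemma 4.5 in each coordinate with parameters $(t_s,\eta_s/b)$, and choose a representative in each nonempty part of $\mathcal A$. This gives maps $\pi_s:\mathcal A\to\mathcal A$, each taking at most $e^{m_s}$ values, such that

$$\mu\big(\|\mathbf f-\pi_s\mathbf f\|_\infty>t_s\big)\le\eta_s,\qquad m_s\le C_\kappa G^2\tau^{-4}\,4^s(s+1)^2. \tag{13}$$

Here $\|\cdot\|_\infty$ is the maximum over the $b$ coordinates at a given point.

*Step 1: the cells.* Split $\mathcal A$ according to $\mathbf c=\pi_0\mathbf f$. For each $\mathbf c$, define the weights

$$\alpha_j=|\alpha|\,\big(|\partial_jh(\mathbf c)|+\sqrt\tau\big).$$

Split further according to the cell $\mathcal C_j$ that contains $f_j$ in the partition for $\alpha_j$. The total cost is $\log K+m_0+bH$, as claimed.

Fix a resulting cell $\mathcal C$. Let $P_x$ be the coordinatewise projection onto the box $\mathbf c(x)+[-3\tau,3\tau]^b$. It maps $[-1,1]^b$ into itself. Write

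$$h(\mathbf f)=h(P\mathbf f)+\xi(\mathbf f),\qquad \xi_x(u)=h(u)-h(P_xu).$$

We bound the widths of the two terms separately. Both are taken over $\mathbf f\in\mathcal C$.

*Step 2: the nearly linear term.* We have

$$h(P\mathbf f)=\sum_j\partial_jh(\mathbf c)\,(P\mathbf f)_j+\rho(P\mathbf f),\qquad\rho_x(u)=h(u)-\langle\nabla h(\mathbf c(x)),u\rangle.$$

By Comparison, the $j$th summand has width at most $w_{\alpha_j}(\mathcal C_j)$. The map $\rho_x\circ P_x$ is $C\tau$-Lipschitz on $[-1,1]^b$, and $\tau|\alpha|\le\sqrt\tau\,\alpha_j$. So the remainder has width at most

$$C\sqrt\tau\sum_jw_{\alpha_j}(\mathcal C_j)\le C\sqrt\tau\,V_k\sum_j\|\alpha_j\|\le C\sqrt\tau\,V_k.$$

Now take any $\mathbf f^*\in\mathcal C$. By (13) with $s=0$,

$$\big\|\alpha_j-|\alpha\,\partial_jh(\mathbf f^*)|\big\|\le\sqrt\tau+C\tau+C\sqrt{\eta_0}\le C\sqrt\tau.$$

The certificate at height $k$ and the seminorm property give

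$$w_{\alpha_j}(\mathcal C_j)\le W_{f_j^*}(\alpha_j)\le W_{f_j^*}\big(\alpha\,\partial_jh(\mathbf f^*)\big)+C\sqrt\tau\,V_k.$$

Therefore

$$w_\alpha\big(\{h(P\mathbf f):\mathbf f\in\mathcal C\}\big)\le\sum_jW_{f_j^*}\big(\alpha\,\partial_jh(\mathbf f^*)\big)+C\sqrt\tau\,V_k. \tag{14}$$

*Step 3: the exceptional term.* On $[-1,1]^b$, the map $\xi_x$ is $C$-Lipschitz and bounded by $C$. It vanishes when $\|u-\mathbf c(x)\|_\infty\le3\tau$. The support of $\xi(\mathbf f)$ is small but depends on $\mathbf f$, so we locate it by successive approximations. Define

$$E_s(\mathbf f)=\{x:\|\pi_s\mathbf f(x)-\mathbf c(x)\|_\infty>3(\tau-t_s)\},\qquad Z_s(\mathbf f)=E_s(\mathbf f)\setminus\bigcup_{r<s}E_r(\mathbf f).$$

The set $E_0$ is empty. For $s\ge1$, every point of $Z_s$ satisfies

$$\|\pi_s\mathbf f-\pi_{s-1}\mathbf f\|_\infty>3(t_{s-1}-t_s)=t_{s-1}+t_s.$$

By (13), $\mu(Z_s)\le2\eta_{s-1}$.

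Choose $s^*\ge1$ such that $\eta_{s^*}$ is smaller than every positive point mass of $\mu$. Then $\|\mathbf f-\pi_{s^*}\mathbf f\|_\infty\le t_{s^*}$ throughout the support of $\mu$. So $E_{s^*}$ contains every point of that support at which $\xi(\mathbf f)\ne0$. On the support of $\mu$, it follows that

$$\xi(\mathbf f)=\sum_{s=1}^{s^*}\mathbf 1_{Z_s(\mathbf f)}\,\xi(\mathbf f).$$

Fix $s$. The set $Z_s(\mathbf f)$ is determined by $\pi_1\mathbf f,\dots,\pi_s\mathbf f$, so it takes at most $e^{m_1+\dots+m_s}$ values. Among the tuples with $Z_s(\mathbf f)=Z$, Comparison bounds the width of the $s$th summand by

$$C\,w_{\alpha\mathbf 1_Z}(\mathcal T_k)\le CG\sqrt{\eta_{s-1}}.$$

We also have $\|\alpha\mathbf 1_Z\,\xi(\mathbf f)\|\le C\sqrt{\eta_{s-1}}$. Applying Union, summing over $s$, and using (13) gives

$$\begin{aligned}w_\alpha\big(\{\xi(\mathbf f):\mathbf f\in\mathcal C\}\big)&\le C\sum_{s\ge1}\sqrt{\eta_{s-1}}\,\big(G+\sqrt{m_1+\dots+m_s}\big)\\&\le C_\kappa\tau^\kappa G\sum_{s\ge1}2^{-s}(s+1)\ \le\ C_\kappa\tau^\kappa G.\end{aligned} \tag{15}$$

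Adding (14) and (15) and comparing with (7) yields $w_\alpha(\mathcal C)\le W_{h(\mathbf f^*)}(\alpha)$, with $a_{k+1}=C\sqrt\tau\,V_k+C_\kappa\tau^\kappa G$. Since $\mathbf f^*\in\mathcal C$ was arbitrary, height $k+1$ is certified. ∎
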